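# Stochastic Composition with a Singular Outer Function: Minimax Complexity of the Stochastic Poisson Inverse Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a convex outer function composed with a nonnegative linear map that is known only through samples. The outer function is smooth relative to Burg's entropy, so its value, gradient and curvature may all be unbounded. We give a single-loop algorithm without mini-batches that reaches objective gap $\epsilon$ in $\tilde O(\epsilon^{-2})$ calls to the inner value, inner Jacobian and outer gradient oracles. The singularity enters the bound through one number, evaluated at the minimizer.

For the leading example, the stochastic Poisson inverse problem $\min_x D_{KL}(b,Ax)$, we determine the minimax complexity up to logarithms. If $A$ is $m\times n$ and the Pearson residual at the minimizer is at most $\chi^2$, then
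$$\tilde\Theta\Big(\frac{n+\sqrt{mn}}{\epsilon}+\frac{(m+n)\chi^2}{\epsilon^2}\Big)$$
single-entry samples of $A$ are necessary and sufficient. No condition number and no lower bound on $Ax$ appears.

**keywords:** composition optimization, relative smoothness, Poisson inverse problem, sample complexity

## 1 Introduction

Consider the composition problem
$$\min_{x\in\Delta_n}F(x)\triangleq f(g(x)),\qquad g(x)=g_0+Ax=\mathbb E[g_\xi(x)].\tag{1}$$
Here $\Delta_n$ is the unit simplex, $g_0\in\mathbb R^m_+$ and $A\in\mathbb R_+^{m\times n}$ are unknown, and the convex function $f$ may blow up at the boundary of the orthant.

**Example 1 (Stochastic Poisson inverse problem).** Liu and Davanloo Tajbakhsh [1] reduce policy evaluation with count rewards to
$$\min_x F(x)=D_{KL}(b,Ax),\qquad D_{KL}(b,u)\triangleq\sum_i\Big(b_i\log\frac{b_i}{u_i}-b_i+u_i\Big),\tag{2}$$
with $A=\mathbb E[A_\xi]$ and $b=\mathbb E[r_\varphi]$. The same problem arises in emission tomography with a simulated scanner, where one picks a voxel $j$, simulates a photon and observes the detector $i$ that it hits.

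We normalize (2) so that $x\in\Delta_n$, $\|b\|_1\le1$, and the column sums of $A$ are at most one. A problem over $\mathbb R^n_+$ with $\|x^*\|_1\le\varrho$ takes this form after dividing $b$ by $\varrho$ and appending a zero column.

**Example 2 (Design with imperfect compliance).** Suppose that action $j$ produces experiment $i$, with feature vector $\phi_i$, with unknown probability $A_{ij}$. Then D-optimal design is (1) with $f(u)=-\log\det\sum_iu_i\phi_i\phi_i^\top$. This function is smooth relative to $-\sum_i\log u_i$ [3].

The paper [1] introduces relative smoothness into stochastic composition with problems such as (2) in view, and tests its algorithms on (2). Its theorems for relatively smooth outer functions require a bounded outer gradient, a Lipschitz outer kernel, and smoothness of that kernel on bounded sets (Assumptions 3–5 there). All three fail for (2).

The obstacle is real. The objective can depend strongly on entries of $A$ that are too small ever to be observed. We show that the difficulty is measured by the *Pearson residual*
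$$\chi_*^2\triangleq\sum_i\frac{(b_i-u_i^*)^2}{u_i^*},\qquad u^*=Ax^*,$$
where $x^*$ is a minimizer with $F^*\triangleq F(x^*)<\infty$, and $0/0=0$.

The *event oracle* takes a column index $j$. It returns $i$ with probability $A_{ij}$, and returns $0$ with the remaining probability. Let $\mathcal R_N$ be the minimax value of $\mathbb EF(\hat x)-F^*$ over instances of (2) with $\chi_*^2\le\chi^2$. The minimum is over adaptive randomized algorithms that know $b$ and $\chi^2$ and make $N$ calls to this oracle.

**Theorem 1.1 (Minimax rate).** There are absolute constants $c,C>0$ such that, for all $m,n\ge2$ and $\chi^2\ge0$,
$$\frac{c\,r_N}{\log m}\le\mathcal R_N\le C\,r_N\log^2N\qquad\text{whenever}\qquad r_N\triangleq\sqrt{\frac{m+n}N\Big(\chi^2+\frac nN\Big)}\le\frac12 .$$

Solving $r_N=\epsilon$ gives the complexity stated in the abstract.

### 1.1 Related Work

**Stochastic composition optimization.** Tracking the inner value by an average goes back to [4]. Zhang and Lan [5] obtain the optimal order $\epsilon^{-2}$ for convex compositions of Lipschitz layers. The prox-linear methods of [6] and the Frank–Wolfe method of [7] also need a Lipschitz outer function. The recent bounds for logarithms of expectations in [8, Table 35] are exponential in a range parameter. To apply such results to (2), one must bound $Ax$ away from zero and pay polynomially for the bound. Under its own assumptions, [1] needs $O(\epsilon^{-5/2})$ inner values to bring a squared stationarity measure below $\epsilon$. Our bounds concern the global objective gap.

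**Poisson inverse problems.** The EM algorithm [9], Bregman gradient methods [2] and their stochastic versions [10] read the rows of $A$ exactly. Averaging simulated forward projections across iterations was proposed for tomography in [11]. We know of no earlier minimax bound for (2) with a sampled operator.

**Online learning.** Our primal step is the Prod update of [12]. We pair it with a dual sequence as in the Fenchel games of [13] and the entropy maximization game of [14]. Coupled multiplicative updates with sampling appear in [15, 16]. Lemma 2.1 is a form of the Bregman cocoercivity inequality of [10].

**Distribution testing.** The closest statistical results are [17] and [18]. The first fits a mixture of two unknown distributions with sublinearly many samples. The second determines the cost of tolerant identity testing in total variation. Neither treats the excess KL objective over $n$ unknown columns. Our potential in Section 3.3 is a relative of the debiased chi-square statistic of [19]. Our lower bounds adapt the bandit argument of [20], Paninski's construction [21], and moment matching [22, 18].

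### 1.2 Contributions

1. For outer functions that are smooth relative to Shannon's entropy, we prove an oracle inequality with a $\tilde O(1/K)$ remainder after $K$ iterations (Theorem 2.1).
2. For convex outer functions that are smooth relative to Burg's entropy, we obtain $\tilde O(\epsilon^{-2})$ complexity with all three oracles stochastic (Theorem 3.1).
3. For (2), we obtain residual-dependent rates, also when $b$ is sampled (Theorem 3.2). For small residuals and $m\gg n$, a second algorithm needs far fewer than the $m/\epsilon$ samples required to estimate a single value $Ax$ (Theorem 3.3).
4. We prove matching lower bounds for all algorithms (Theorem 4.1). These include a tight bound for the matrix sampling model of [1] (Corollary 4.1).

### Preliminaries

Write $D_f(u,u')=f(u)-f(u')-\langle\nabla f(u'),u-u'\rangle$. A convex $f$ is *$L$-smooth relative to $h$* if $D_f\le LD_h$ [2, 3]. Let
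$$\|z\|_u^2=\sum_iu_iz_i^2,\qquad H^2(u,u')=\sum_i(\sqrt{u_i}-\sqrt{u_i'})^2.$$
Vector inequalities are coordinatewise, $e_i$ is a basis vector, and $e_0=0$. The letters $c,C$ denote absolute constants. Throughout, $n,K\ge2$ and $\Lambda\triangleq\log(nK)>1$. Each oracle call uses fresh randomness.

**Assumption 1 (Inner oracles).** We have $\|g(x)\|_1\le2$ on $\Delta_n$, and the following hold for known $v_i>0$ and $\kappa\ge1$.

(a) The value oracle returns $g_\xi(x)\ge0$ with mean $g(x)$ and $\operatorname{Var}g_{\xi,i}(x)\le v_ig_i(x)$.

(b) The Jacobian oracle returns $J\ge0$ with mean $A$ and column sums at most $\kappa$.

Set
$$V\triangleq\sum_iv_i,\qquad\Gamma_K\triangleq\kappa\log n+V\log(e+2K/V).$$
Two cases will be used.

- A *matrix oracle*, as in [1], returns $A_\xi\ge0$ with mean $A$ and column sums at most one. Taking $g_\xi(x)=A_\xi x$ and $J=A_\xi$ gives $v_i=\kappa=1$.
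- With the event oracle, query $j\sim x$ and return $e_i$ for the value. Query a uniform $j$ and return $ne_ie_j^\top$ for the Jacobian. This gives $v_i=1$ and $\kappa=n$.

## 2 Entropy-smooth of Linear (EoL) Composition

We begin with a class of outer functions whose curvature matches the noise in Assumption 1. Section 3 reduces singular outer functions to this class.

### 2.1 Smoothness of the Outer Function

**Assumption 2.**

(a) The function $f$ is convex and continuous on $\mathbb R_+^m$, differentiable on $\mathbb R^m_{++}$, and satisfies $D_f\le LD_{KL}$.

(b) At $u>0$, the outer oracle returns $z$ with $\mathbb Ez=\nabla f(u)$ and $\|z\|_\infty\le L$.

(c) For some $x^\circ\in\Delta_n$ and $u^\circ=g(x^\circ)$, we have $\mathbb E\|z\|_{u^\circ}^2\le\sigma^2+8LD_f(u^\circ,u)$ at every $u>0$.

Condition (c) is automatic for exact gradients, by the following lemma (proof in Appendix A.1).

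**Lemma 2.1.** Under Assumption 2(a,b), all $u,u'>0$ satisfy
$$\|\nabla f(u')-\nabla f(u)\|_{u'}^2\le4LD_f(u',u).$$
Consequently, $\|\nabla f(u)\|_{u'}^2\le2\|\nabla f(u')\|_{u'}^2+8LD_f(u',u)$.

### 2.2 Proposed Algorithm for the EoL Composition

**Algorithm 1 (EoL).** Set $x^1=\mathbf 1/n$, $G^0=v$ and $\eta=1/(8L)$. For $k=1,\dots,K$:

1. Sample $g^k=g_\xi(x^k)$. Set $G^k=G^{k-1}+g^k$ and $u^k=G^k/k$.
2. Sample an outer gradient $z^k$ at $u^k$, and then a Jacobian $J^k$.
3. Define $x^{k+1}\in\Delta_n$ by
$$x_j^{k+1}\propto x_j^k\Big(1-\frac\eta\kappa\big((J^k)^\top z^k\big)_j\Big).\tag{3}$$

Output $\bar x=\frac1K\sum_kx^k$.

The useful feature of (3) is that its second-order error is weighted by the comparator and not by the iterate.

**Lemma 2.2.** Let $x^1=\mathbf 1/n$. Suppose that (3) is run with vectors $z^k$ chosen before $J^k$ is drawn, and that $\eta\|z^k\|_\infty\le1/2$. Then, for all $T$ and $x^\circ\in\Delta_n$,
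$$\sum_{k\le T}\mathbb E\langle z^k,A(x^k-x^\circ)\rangle\le\frac{\kappa\log n}\eta+\eta\sum_{k\le T}\mathbb E\|z^k\|^2_{Ax^\circ}.$$

**Theorem 2.1 (Sample complexity of the EoL algorithm).** Under Assumptions 1 and 2,
$$\mathbb EF(\bar x)-F^*\le2\big(F(x^\circ)-F^*\big)+\frac{\sigma^2}{4L}+\frac{16L\Gamma_K}K.$$

The proofs are in Appendices A.2 and A.3.

## 3 Burg-smooth of Linear (BoL) Composition and the Poisson Problem

### 3.1 A Pessimistic Surrogate

Truncating a singular function lowers it near the boundary, which can attract the algorithm to points with a large true objective. We instead use a surrogate that is nearly an upper bound. This is possible because the output of Algorithm 1 always satisfies $\bar x\ge x^1/K\ge e^{-\Lambda}x^*$. The surrogate therefore has to dominate the logarithm only over a range of height $\Lambda$.

**Lemma 3.1.** Let Assumption 1 hold. Let $\tilde f$ satisfy Assumption 2 with $x^\circ=x^*$ and $\sigma^2\le4L\beta$. Suppose that $\tilde F=\tilde f\circ g$ satisfies

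(i) $\tilde F(x^*)\le F^*+\beta$;

(ii) $F(x)\le\tilde F(x)+\beta$ for all $x\in\Delta_n$ with $x\ge e^{-\Lambda}x^*$.

Then Algorithm 1 applied to $\tilde f$ gives $\mathbb EF(\bar x)-F^*\le5\beta+20L\Gamma_K/K$.

*Proof.* Given $x\in\Delta_n$, let $x'=(1-e^{-\Lambda})x+e^{-\Lambda}x^*$. Then $\|g(x')-g(x)\|_1\le2/K$, so
$$F^*\le F(x')\le\tilde F(x)+2L/K+\beta.$$
Hence $\min\tilde F\ge F^*-\beta-2L/K$. By (ii) and Theorem 2.1,
$$\mathbb EF(\bar x)\le2\tilde F(x^*)-\min\tilde F+2\beta+16L\Gamma_K/K.$$
Now use (i) and $4\Gamma_K\ge2$. ∎

### 3.2 Sample Complexity for Singular Outer Functions

**Assumption 3.** The function $f$ is convex and differentiable on $\mathbb R^m_{++}$. It is 1-smooth relative to $h(u)=-\sum_iw_i\log u_i$, where $w>0$. Its unbiased gradient oracle satisfies $|\nabla_if_\varphi(u)|\le C_f+w_i/u_i$. Finally, $F$ has a minimizer $x^*$ on $\{x\in\Delta_n:g(x)>0\}$.

For exact gradients, the existence of $C_f$ follows from the other conditions; see (7).

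**Theorem 3.1 (Sample complexity of the BoL composition).** Let Assumptions 1 and 3 hold, and put
$$S=C_f^2+\sum_i\frac{w_i^2}{g_i(x^*)}.$$
For positive $R\ge C_f$, apply Algorithm 1 with $L=5\Lambda R$ to
$$\tilde f(u)=f(u+w/R)+\frac{2\Lambda}R\sum_i\frac{w_i^2}{u_i+w_i/R}.$$
Then
$$\mathbb EF(\bar x)-F^*\le\frac{10\Lambda S}R+\frac{100\Lambda R\,\Gamma_K}K.$$
If $K\ge\Gamma_K$, the choice $R=\sqrt{SK/\Gamma_K}$ gives the bound $110\Lambda\sqrt{S\Gamma_K/K}$.

The proof is in Appendix B.1.

For (2), we can replace $S$ by the residual, which may vanish. Let $r_\varphi\ge0$ have mean $b$ and $\operatorname{Var}r_{\varphi,i}\le v_i'b_i$. For known $b$, take $r_\varphi=b$ and $v_i'=1$. We treat the data as part of the inner map, $g(x)=(b,Ax)$, so that $V=\sum_i(v_i+v_i')$.

For $R\ge2$, define $\omega$ by $\omega(1)=\omega'(1)=0$ and
$$\omega''(r)=\frac1r\,\mathbf 1\{e^{-\Lambda}\le r\le R\}+\frac\Lambda R\,\mathbf 1\{R<r\le2R\}.$$

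**Theorem 3.2 (Poisson problem with sampled operator and data).** Let Assumption 1 hold and $\chi_*^2\le\chi^2$. Apply Algorithm 1 with $L=5\Lambda R$ to $\tilde f(p,u)=\sum_iu_i\,\omega(p_i/u_i)$. Then
$$\mathbb EF(\bar x)-F^*\le\frac{10\Lambda\chi^2}R+\frac{102\Lambda R\,\Gamma_K}K.$$
With $R=\max\{2,\sqrt{K\chi^2/\Gamma_K}\}$, this is at most $C\Lambda\big(\sqrt{\chi^2\Gamma_K/K}+\Gamma_K/K\big)$.

The proof is in Appendix B.2.

### 3.3 Debiased Algorithm for Small Residuals

With the event oracle, Theorem 3.2 contains a term of order $m/K$. This is the price of estimating the inner function value. When $b$ is known, we avoid it by making the dual update multiplicative too.

Let $\rho_0=10^{-3}$ and
$$\Xi=\chi^2+\frac{n\log K}K,\qquad\rho=\rho_0\min\Big\{1,\sqrt{K\Xi/m}\Big\},\qquad\theta_i=\frac\rho{Kb_i+2\rho}.$$

**Algorithm 2 (Debiased).** Set $x^1=\mathbf 1/n$, $G^0=0\in\mathbb N^m$ and $M^0=0\in\mathbb N^n$. For $k=1,\dots,K$:

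1. Define $z_i^k=1-e^{\theta_i(k-1)b_i}(1-\theta_i)^{G_i^{k-1}}$, and $z_0^k=0$.
2. Query $j\sim x^k$ and receive $i$. Set $M^k=M^{k-1}+e_j$ and $G^k=G^{k-1}+e_i$.
3. Query a uniform $j'$ and receive $i'$. Multiply $x^k_{j'}$ by $1-z^k_{i'}/2$ and renormalize to obtain $x^{k+1}$.

Output $\hat x=(M^K+\mathbf 1)/(K+n)$.

For $0<\theta\le1/2$ and $0\le\theta\nu\le\rho$, define
$$y(G)=e^{\theta\nu}(1-\theta)^G,\qquad Q_\theta(G,\nu)=\frac{y(G)-1}\theta+G-\nu,\qquad d_\theta(Y)=\min\{\theta Y^2,|Y|\}.$$
The dual variable $z=1-y$ is the increment of $Q_\theta$ in $G$. Also, $Q_\theta$ has mean zero when $G\sim\operatorname{Poi}(\nu)$, so sampling noise does not bias it. The next lemma (proof in Appendix B.3) controls its lower tail.

**Lemma 3.2.** Let $\lambda=10^{-3}$, $\mu\ge0$ and $G\sim\operatorname{Poi}(\mu)$. Then
$$\mathbb E\exp\big\{\lambda\big(d_\theta(\mu-\nu)/8-Q_\theta(G,\nu)-\rho^2\big)\big\}\le1.$$

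**Theorem 3.3 (Sample complexity of the debiased algorithm).** If $K\ge n$ and $\chi_*^2\le\chi^2$, then
$$\mathbb EF(\hat x)\le C\log K\,\big(\Xi+\sqrt{m\Xi/K}\big).$$

The proof is in Appendix B.4.

## 4 Lower Bounds

**Theorem 4.1.** In each case below, every algorithm that knows $b$ and makes $N$ event queries has at least the stated expected gap on some instance of (2) with $\chi_*^2\le\chi^2$.

(a) If $N\ge n\max\{1,\chi^2\}$, the gap is at least $c\big(\sqrt{n\chi^2/N}+n/N\big)$.

(b) If $m\ge n$ and $N\ge\sqrt{mn}$, the gap is at least $c\sqrt{mn}/N$.

(c) If $m$ exceeds an absolute constant $m_0$ and $N\ge m\chi^2$, the gap is at least $c\sqrt{m\chi^2/N}/\log m$. This also holds for $N$ calls to a suitable matrix oracle.

The proof is in Appendix C. Taking $\chi^2=N/n$ in (a) shows that no uniform rate exists if the residual is unrestricted. Problem (2) with $b>0$, $\|b\|_1=1$ and column-stochastic $A$ has $S=2+\chi_*^2$. Hence (a) and (c) also show that Theorem 3.1 is optimal up to logarithms for the event oracle.

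*Proof of Theorem 1.1.* Since $r_N\le1/2$, we have $K=\lfloor N/2\rfloor\ge n$.

If $\chi^2\ge(m+n)/K$, apply Theorem 3.2 with $\Gamma_K\le C(m+n)\log K$. Otherwise $\Xi\le C(m+n)\log K/K$, and Theorem 3.3, with $F^*\ge0$, bounds the gap by
$$C\log K\sqrt{\Xi(m+n)\log K/K}.$$
Both bounds are at most $Cr_N\log^2N$.

For the lower bound, note that
$$r_N\le\sqrt{n\chi^2/N}+n/N+\sqrt{mn}/N+\sqrt{m\chi^2/N}.$$
Theorem 4.1 covers each term. When $m<n$ or $m\le m_0$, part (a) covers the third or fourth term, respectively. ∎

Theorems 3.2 and 4.1(c) give the following for the sampling model of [1].

**Corollary 4.1 (Matrix oracle).** Let $m>m_0$ and $m/N\le\chi^2\le N/m$. Given $N$ samples of $(A_\xi,r_\varphi)$ with $v_i'=1$, the minimax gap lies between
$$\frac c{\log m}\sqrt{\frac{m\chi^2}N}\qquad\text{and}\qquad C\log^2(nN)\sqrt{\frac{m\chi^2}N}.$$

## 5 Conclusions

For convex compositions with a nonnegative affine inner map, smoothness relative to Burg's entropy supports stochastic optimization without Lipschitz assumptions on the outer function or its kernel. For the Poisson problem, the complexity is determined up to logarithms by $m$, $n$ and the Pearson residual.

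Some questions remain. The optimal tuning uses an upper bound on $S$ or $\chi_*^2$. With sampled $b$ or a matrix oracle, we have not shown that the bounds match in the regime $\chi^2\ll m/N$. Nonlinear inner maps are not covered.

## Appendix A: EoL Proofs

### A.1 Proof of Lemma 2.1

Let $s=(\nabla f(u')-\nabla f(u))/L$, so that $|s_i|\le2$, and set $y_i=u_i'e^{-s_i}$. The three-point identity and relative smoothness give
$$0\le D_f(y,u)\le D_f(u',u)+L\langle s,y-u'\rangle+LD_{KL}(y,u')=D_f(u',u)-L\sum_iu_i'(e^{-s_i}-1+s_i).$$
The claim follows from $e^{-s}-1+s\ge s^2/4$ for $s\le2$. ∎

### A.2 Proof of Lemma 2.2

The weights $J^k_{ij}/\kappa$ sum over $i$ to at most one. By Jensen's inequality and $\log(1-s)\ge-s-s^2$ for $|s|\le1/2$,
$$\log\Big(1-\frac\eta\kappa\big((J^k)^\top z^k\big)_j\Big)\ge-\sum_i\frac{J_{ij}^k}\kappa\big(\eta z_i^k+\eta^2(z_i^k)^2\big).$$
The logarithm of the normalizing constant in (3) is at most $-\frac\eta\kappa\langle z^k,J^kx^k\rangle$. Hence
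$$\sum_jx_j^\circ\log\frac{x_j^{k+1}}{x_j^k}\ge\frac\eta\kappa\langle z^k,J^k(x^k-x^\circ)\rangle-\frac{\eta^2}\kappa\|z^k\|_{J^kx^\circ}^2.$$
The left sides sum to at most $\log n$. The right side is linear in $J^k$, so taking expectations finishes the proof. ∎

### A.3 Proof of Theorem 2.1

Write $a^k=g(x^k)$ and $\ell=\log(e+2K/V)$.

**Step 1: the running average.** For $k\ge2$ we have $(k-1)(u^k-u^{k-1})=g^k-u^k$. By convexity,
$$\begin{aligned}kf(u^k)-(k-1)f(u^{k-1})&\le f(u^k)+\langle\nabla f(u^k),g^k-u^k\rangle\\&=f(u^\circ)-D_f(u^\circ,u^k)+\langle\nabla f(u^k),g^k-u^\circ\rangle.\end{aligned}$$
For $k=1$ the same holds with an extra term $LV$, because $g^1-u^1=-v$.

Sum over $k$ and split $g^k-u^\circ=(g^k-a^k)+A(x^k-x^\circ)$. Apply Lemma 2.2 and Assumption 2(c) to the second part, using $Ax^\circ\le u^\circ$. Since $8L\eta=1$, the Bregman terms cancel:
$$K\,\mathbb E[f(u^K)-f(u^\circ)]\le LV+8L\kappa\log n+\frac{K\sigma^2}{8L}+\sum_k\mathbb E\langle\nabla f(u^k),g^k-a^k\rangle.\tag{4}$$

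**Step 2: the noise term.** Condition on the past and drop the iteration index, writing $G=G^{k-1}$. Subtracting $\nabla f((G+a)/k)$ from $\nabla f(u^k)$ does not change the expectation. Relative smoothness, added in both orders, then bounds the $k$th noise term by
$$L\sum_i\mathbb E\Big[(g_i-a_i)\log\frac{G_i+g_i}{G_i+a_i}\Big].$$
Coordinates with $a_i=0$ contribute nothing. For the others, $g_i\ge0$ implies that the chord slope of $\log$ between $G_i+g_i$ and $G_i+a_i$ is at most $a_i^{-1}\log(1+a_i/G_i)$. The sum is therefore at most $L\sum_iv_i\log(1+a_i/G_i)$.

The function $\psi(s)=s^{-1}\log(1+s)=\int_0^1(1+ts)^{-1}dt$ is convex and decreasing, and $\psi(s+1)\ge\psi(s)/2$. Apply Jensen's inequality under the law weighted by $g_i/a_i$, and use $\mathbb Eg_i^2\le a_i^2+G_ia_i$:
$$\mathbb E\log\Big(1+\frac{g_i}{G_i}\Big)\ge\frac{a_i}{G_i}\,\psi\Big(\frac{a_i}{G_i}+1\Big)\ge\frac12\log\Big(1+\frac{a_i}{G_i}\Big).$$
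Telescoping and using Jensen's inequality again,
$$\sum_k\mathbb E\langle\nabla f(u^k),g^k-a^k\rangle\le2L\sum_iv_i\,\mathbb E\log\frac{G_i^K}{v_i}\le2LV\ell.\tag{5}$$

**Step 3: from the average to the output.** Let $\mu^k=v+\sum_{t\le k}a^t$, which is known before $g^k$ is drawn, and let $\bar u=\mu^K/K=g(\bar x)+v/K$. At step $k$, the expectation of $(G_i^k-\mu_i^k)^2/\mu_i^k$ increases by at most
$$\mathbb E[v_ia_i^k/\mu_i^k]\le v_i\,\mathbb E\log(\mu_i^k/\mu_i^{k-1}).$$
Hence $Z\triangleq\sum_i(u_i^K-\bar u_i)^2/\bar u_i$ satisfies $\mathbb EZ\le V\ell/K$.

Let $u^\dagger$ minimize $f$ on $g(\Delta_n)+v/K$. Optimality gives $D_f(\bar u,u^\dagger)\le f(\bar u)-f(u^\dagger)$. By convexity, the Cauchy–Schwarz inequality and Lemma 2.1,
$$\begin{aligned}f(\bar u)-f(u^K)&\le\langle\nabla f(u^\dagger),\bar u-u^K\rangle+\sqrt{4LD_f(\bar u,u^\dagger)Z}\\&\le\langle\nabla f(u^\dagger),\bar u-u^K\rangle+\tfrac12\big(f(\bar u)-f(u^\dagger)\big)+2LZ.\end{aligned}$$
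The inner product has mean zero. Also, $f(u^\dagger)\ge F^*-LV/K$ and $F(\bar x)\le f(\bar u)+LV/K$. Therefore
$$\mathbb EF(\bar x)-F^*\le2\big(\mathbb Ef(u^K)-F^*\big)+(4\ell+2)LV/K.\tag{6}$$
Combining (4)–(6) with $\ell\ge1$ proves the theorem. ∎

## Appendix B: BoL and Poisson Proofs

### B.1 Proof of Theorem 3.1

For $u,u'>0$ and $t>0$, convexity and relative smoothness give
$$f(u')+\langle\nabla f(u'),u+te_i-u'\rangle\le f(u+te_i)\le f(u)+t\nabla_if(u)+tw_i/u_i.$$
Divide by $t$ and let $t\to\infty$. This shows that $\gamma_i\triangleq\sup\nabla_if$ is finite and
$$\gamma_i-w_i/u_i\le\nabla_if(u)\le\gamma_i.\tag{7}$$
Subtract the constant $\langle\gamma,w\rangle/R$ from $\tilde f$, which does not affect the algorithm. We check Lemma 3.1 with $\beta=2\Lambda S/R$. Put
$$u^*=g(x^*),\qquad t_i(u)=\frac{w_i}{u_i+w_i/R}\le R,\qquad P(u)=\frac{2\Lambda}R\sum_iw_it_i(u).$$

*Assumption 2(a).* The distance $D_{\tilde f}$ is at most the Bregman distance of the separable function $h(u+w/R)+P(u)$. The $i$th second derivative of this function is at most $(1+4\Lambda)w_i/(u_i+w_i/R)^2\le L/u_i$.

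*Assumption 2(b).* The oracle $z=\nabla f_\varphi(u+w/R)+\nabla P(u)$ satisfies $|z_i|\le C_f+3\Lambda t_i(u)\le L$.

*Assumption 2(c).* Direct calculation gives
$$D_{\tilde f}(u^*,u)\ge D_P(u^*,u)=\frac{2\Lambda}R\sum_i\Big(u_i^*+\frac{w_i}R\Big)\big(t_i(u)-t_i(u^*)\big)^2.$$
Consequently,
$$\|z\|_{u^*}^2\le4C_f^2+18\Lambda^2\|t(u)\|_{u^*}^2\le36\Lambda^2S+18\Lambda R\,D_{\tilde f}(u^*,u).$$
So (c) holds with $\sigma^2=36\Lambda^2S\le4L\beta$.

*Conditions (i) and (ii).* Let $s_i=w_i/(Ru_i)$. Integrating (7) from $u$ to $u+w/R$ gives
$$-P(u)\le f(u)-\tilde f(u)\le\sum_iw_i\Big[\log(1+s_i)-\frac{2\Lambda s_i}{1+s_i}\Big].$$
Since $P(u^*)\le\beta$, condition (i) holds.

The bracket is at most $s_ie^{-\Lambda}$. For $s_i\le1$ it is nonpositive, and for $s_i\ge1$ we use $\log(1+s_i)\le\Lambda+s_ie^{-\Lambda}$. If $x\ge e^{-\Lambda}x^*$, then $u=g(x)\ge e^{-\Lambda}u^*$, so the right side is at most $S/R\le\beta$. This is (ii). ∎

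### B.2 Proof of Theorem 3.2

We check Lemma 3.1 with $\beta=2\Lambda\chi^2/R+e^{-\Lambda}$. Consider one term $u\,\omega(r)$, where $r=p/u$.

*Assumption 2(a,b).* The partial derivatives are $\omega'(r)$ and $-\int_1^rt\,\omega''(t)\,dt$. Both are at most $L$ in absolute value, so $\tilde f$ extends continuously to the boundary. The second derivative in direction $(\dot p,\dot u)$ is, almost everywhere,
$$\frac{\omega''(r)}u(\dot p-r\dot u)^2\le\omega''(r)(r+r^2)\Big(\frac{\dot p^2}p+\frac{\dot u^2}u\Big).$$
Since $\omega''(r)(r+r^2)\le\Lambda(2+4R)\le L$, we obtain $D_{\tilde f}\le LD_{KL}$.

*Assumption 2(c).* Since $\omega''(r)\le2\Lambda/r$, the two partial derivatives are bounded by $2\Lambda|\log r|$ and $2\Lambda|r-1|$. Using $r\log^2r\le(r-1)^2$,
$$\|\nabla\tilde f(p,u)\|_{(p,u)}^2\le8\Lambda^2\sum_i(p_i-u_i)^2/u_i.$$
Apply Lemma 2.1 at $(b+\delta\mathbf 1,u^*+\delta\mathbf 1)$ and let $\delta\downarrow0$. This gives (c) with $\sigma^2=16\Lambda^2\chi^2\le4L\beta$.

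*Conditions (i) and (ii).* Let $\omega_0(r)=r\log r-r+1$, which generates $D_{KL}$. For $r\le1$ we have $\omega'(r)=\max\{\log r,-\Lambda\}$. For $r\ge1$,
$$\min\{\log r,\log R+\Lambda\}\le\omega'(r)\le\log r+\Lambda\mathbf 1\{r>R\}.$$
Integrating from $1$ gives
$$-\Lambda(r-R)_+\le\omega_0(r)-\omega(r)\le e^{-\Lambda}+r\log_+(re^{-\Lambda}/R).$$
Since $(r-R)_+\le(r-1)^2/R$, the left inequality gives (i).

Let $r_i^*=b_i/u_i^*$. If $x\ge e^{-\Lambda}x^*$, the right inequality gives
$$F(x)-\tilde F(x)\le e^{-\Lambda}+\sum_{i:b_i>0}u_i^*r_i^*\log_+(r_i^*/R)\le e^{-\Lambda}+2\chi^2/R.$$
Here we used $r\log(r/R)\le r^2/(eR)\le2(r-1)^2/R$ for $r\ge R\ge2$. Rows with $(Ax)_i=0$ have $b_i=0$ and contribute nothing. This is (ii), and Lemma 3.1 gives the theorem. ∎

### B.3 Proof of Lemma 3.2

Write $s=\theta(\mu-\nu)\ge-\rho$, $d=d_\theta(\mu-\nu)$ and $Q(G)=Q_\theta(G,\nu)$. Thus $\theta d=\min\{s^2,|s|\}$. Let $\theta'=-\log(1-\theta)\in[\theta,\theta+\theta^2]$. Regard $y$ and $Q$ as functions of real $G\ge0$. Then $0<y\le2$, $|y'|\le3\theta$, and $Q$ is convex.

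**Pointwise bounds.** We have $(1-e^{-s})^2\le4\theta d$ and
$$0\le e^{-s}-y(\mu)\le e^{-s}\theta^2\mu\le\min\{2\theta^2\mu,\theta\}.\tag{8}$$
In particular, $(e^{-s}-y(\mu))^2\le\theta^2\mu$. Hence, for all $G,\mu\ge0$,
$$(1-y(G))^2\le\min\big\{1,\;12\theta d+3\theta^2\mu+27\theta^2(G-\mu)^2\big\}.\tag{9}$$
The inequality $y\ge1+\log y$ gives $Q\ge-\theta G$. The inequality $y\ge0$ gives $Q\ge0$ when $\theta G\ge3/2$. So $Q\ge-3/2$ everywhere.

**Moments.** Since $\mathbb Ey(G)=e^{-s}$, we have $\mathbb EQ=(e^{-s}-1+s)/\theta\in[d/3,d]$.

The Poisson Poincaré inequality states that $\operatorname{Var}\phi(G)\le\mu\,\mathbb E(\phi(G+1)-\phi(G))^2$. Together with (9), it gives
$$\operatorname{Var}Q\le W\triangleq\mu\min\{1,12\theta d+30\theta^2\mu\}\le48d+60\rho^2.$$
For the last inequality, if $s\le1$, then $\theta\mu\le3/2$ and $(\theta\mu)^2\le2s^2+2\rho^2\le d+2\rho^2$. If $s>1$, then $\mu\le3d/2$.

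**Case $d\le12$.** Here $\mathbb EQ^2\le60(d+\rho^2)$. Since $e^t\le1+t+t^2$ for $t\le1$,
$$\log\mathbb Ee^{-\lambda Q}\le-\lambda d/3+60\lambda^2(d+\rho^2)\le-\lambda d/8+\lambda\rho^2.$$

**Case $d>12$.** By (8), $Q(\mu)\ge\mathbb EQ-1\ge d/4$. Moreover, $|Q'(\mu)|\le|1-y(\mu)|+2\theta\le2$. Since $|s|\le1+d/2$, we also have $\theta^2\mu\le d/2$. Thus
$$\mu Q'(\mu)^2\le2W+8\theta^2\mu\le103d.$$
Bound $Q$ below by its tangent at $\mu$ and use the Poisson moment generating function:
$$\log\mathbb Ee^{-\lambda Q}\le-\lambda Q(\mu)+\lambda^2\mu Q'(\mu)^2\le-\lambda d/8.\qquad∎$$

### B.4 Proof of Theorem 3.3

Define
$$\mu^k=AM^k,\qquad d_i^k=d_{\theta_i}(\mu_i^k-kb_i),\qquad Q^k=\sum_iQ_{\theta_i}(G_i^k,kb_i),\qquad\Psi=\max_{0\le k\le K}\sum_i\mathbb Ed_i^k.$$
Note that $\theta_i\le1/2$, $K\theta_ib_i\le\rho$, $|z_i^k|\le1$ and $m\rho^2\le K\Xi$.

**Step 1: the potential stays small.** Let $g^k=G^k-G^{k-1}\in\{0,1\}^m$. In row $i$, increasing $G$ by $g_i^k$ changes $Q_{\theta_i}$ by $z_i^kg_i^k$. Then increasing $\nu$ by $b_i$ changes it by at most $(1-z_i^k)(b_i+\theta_ib_i^2)-b_i$. Since $Q^0=0$ and $2K\sum_i\theta_ib_i^2\le1$, for every $T\le K$,
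$$\mathbb EQ^T\le1+\sum_{k\le T}\mathbb E\langle z^k,Ax^k-b\rangle.$$
Step 3 of Algorithm 2 is (3) with $\kappa=n$ and $\eta=1/2$, so Lemma 2.2 applies with $x^\circ=x^*$.

Let $\delta_i=\sqrt{u_i^*}-\sqrt{b_i}$, so that $\|\delta\|_2^2\le\chi^2$. From $u_i^*-b_i=\delta_i^2+2\delta_i\sqrt{b_i}$, any $z$ with $\|z\|_\infty\le1$ satisfies
$$\langle z,u^*-b\rangle\le2\chi^2+\|z\|_b^2,\qquad\tfrac12\|z\|_{u^*}^2\le\chi^2+\|z\|_b^2.$$
Therefore
$$\mathbb EQ^T\le1+2n\log n+3K\chi^2+2\sum_{k\le K}\mathbb E\|z^k\|_b^2.\tag{10}$$

**Step 2: the dual variables.** The martingale $G_i^k-\mu_i^k$ has second moment at most $\mathbb E\mu_i^k$. By (9),
$$Kb_i\,\mathbb E(z_i^{k+1})^2\le12\rho\,\mathbb Ed_i^k+30\rho\theta_i\,\mathbb E\mu_i^k.$$
For every $Y$ we have $\rho\theta|Y|\le\rho_0d_\theta(Y)+\rho^2/\rho_0$. This follows from Young's inequality if $\theta|Y|\le1$, and is immediate otherwise. Hence $\rho\theta_i\mu_i^k\le\rho_0d_i^k+C\rho^2$, and
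$$\sum_{k\le K}\mathbb E\|z^k\|_b^2\le42\rho_0\Psi+Cm\rho^2.\tag{11}$$

**Step 3: adaptivity.** Generate the answers to Step 2 of the algorithm in advance, as one independent stream per column. For $M\in\mathbb N^n$, let $G(M)$ be the histogram formed from the first $M_j$ answers of each stream $j$. Then $G^k=G(M^k)$. For fixed $k$, put
$$E(M,G)=\exp\Big\{\lambda\sum_i\big[d_{\theta_i}((AM)_i-kb_i)/8-Q_{\theta_i}(G_i,kb_i)-\rho^2\big]\Big\}.$$
Fix $M\in\{0,\dots,K\}^n$ and draw independent $M_j'\sim\operatorname{Poi}(M_j)$. The coordinates of $G(M')$ are independent Poisson variables with means $(AM)_i$. Lemma 3.2 therefore gives $\mathbb E\,E(M,G(M'))\le1$.

By Stirling's bound, $\mathbb P(M'=M)\ge(e\sqrt K)^{-n}$. Hence $\mathbb E\,E(M,G(M))\le(e\sqrt K)^n$. Summing over all $M$,
$$\mathbb E\,E(M^k,G^k)\le(K+1)^n(e\sqrt K)^n.$$
Jensen's inequality now gives
$$\tfrac18\sum_i\mathbb Ed_i^k\le\mathbb EQ^k+m\rho^2+Cn\log K.\tag{12}$$
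By (10)–(12), $\Psi/8\le84\rho_0\Psi+CK\Xi$. Since $84\rho_0<1/8$, we conclude that $\Psi\le CK\Xi$.

**Step 4: conversion to the objective.** Fix a row and let $\nu=Kb_i$ and $Y=\mu_i^K-\nu$. We claim that
$$\rho\big(\sqrt{\mu_i^K}-\sqrt\nu\big)^2\le4d_i^K+\rho^2.$$
If $\nu\ge2\rho$, then $\theta_i\ge\rho/(2\nu)$, and the left side is at most $\rho\min\{Y^2/\nu,|Y|\}\le2d_i^K$. Otherwise $\theta_i>1/4$, and the left side is at most $\rho|Y|\le\rho^2+\min\{Y^2,|Y|\}$. This proves the claim.

Summing over rows gives $\mathbb EH^2(b,\mu^K/K)\le C\Xi/\rho$. Also, $H^2(A\hat x,\mu^K/K)\le\|\hat x-M^K/K\|_1\le2n/K$. Hence
$$\mathbb EH^2(b,A\hat x)\le C\big(\Xi+\sqrt{m\Xi/K}\big).$$

Finally, we use the standard scalar inequality (cf. [23])
$$p\log(p/u)-p+u\le\big(2+\log_+(p/u)\big)(\sqrt p-\sqrt u)^2.$$
We have $A\hat x\ge u^*/(2K)$, and $(\sqrt p-\sqrt u)^2\le p$ when $p>u$. With $r_i^*=b_i/u_i^*$, it follows that
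$$F(\hat x)\le(3+\log2K)\,H^2(b,A\hat x)+\sum_{i:r_i^*>e}b_i\log r_i^*.$$
The last sum is at most $\chi^2$, because $r\log r\le(r-1)^2$ for $r\ge e$. ∎

## Appendix C: Lower Bound Proofs

Unused rows are set to zero in both $A$ and $b$. Unused columns duplicate the first column, and their queries and weights are attributed to it. In all instances, $b$ and the columns of $A$ are probability vectors.

### C.1 Proof of Theorem 4.1(a)

Let $b=(1/2,1/2)$. Choose $p\le1/2$ so that $\pi\triangleq p(1-p)=1/(4+4\chi^2)$, and put $\delta=\frac16\sqrt{n\pi/N}$. The hypothesis gives $n/N\le8\pi$, so $\delta\le p/2$.

In instance $j$, column $j$ is $(p,1-p)$ and all other columns are $(p-\delta,1-p+\delta)$. The minimizer is $e_j$, with residual $\chi^2$.

Let $\mathbb P_0$ be the law of the run when every column is of the second type, and let $N_j$ count the queries to column $j$. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\mathbb E_0[N_j]\,\delta^2/\pi$. By Pinsker's and Jensen's inequalities,
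$$\frac1n\sum_j\mathbb E_j\hat x_j\le\frac1n+\sqrt{\frac{N\delta^2}{2n\pi}}\le\frac34.$$
So in some instance the expected weight on suboptimal columns is at least $1/4$.

The convex function $\phi(t)=D_{KL}(b,(t,1-t))$ has $\phi'(p)=-\sqrt{\chi^2/\pi}$ and $\phi''\ge1/(2\pi)$ on $(0,p]$. By Jensen's inequality, the expected gap is at least
$$\phi(p-\delta/4)-\phi(p)\ge\frac\delta4\sqrt{\frac{\chi^2}\pi}+\frac{\delta^2}{64\pi}.$$
Substituting $\delta$ proves the claim. ∎

### C.2 Proof of Theorem 4.1(b)

Form $B=\lfloor n/2\rfloor$ disjoint blocks, each with two columns and $q=2\lfloor m/(2B)\rfloor\ge m/n$ rows. Let $b$ be uniform on these rows. Set
$$\delta^2=\frac{B\sqrt q}{200N}\in\Big[\frac{\sqrt{mn}}{600N},\,1\Big].$$
In each block, one column is the uniform law $U$ on the block. The other is $P_\varsigma$, which has masses $(1\pm\delta\varsigma_l)/q$ on the $l$th pair of rows. The signs $\varsigma_l$ and the order of the two columns are uniform and independent across blocks. Every such instance has $F^*=\chi_*^2=0$.

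Let $T=\lceil10N/B\rceil\le11N/B$. With an independent copy $\varsigma'$ of the signs,
$$\mathbb E_{U^{\otimes T}}\Big[\Big(\frac{\mathbb E_\varsigma P_\varsigma^{\otimes T}}{U^{\otimes T}}\Big)^2\Big]=\mathbb E\Big(1+\frac{2\delta^2}q\sum_{l\le q/2}\varsigma_l\varsigma_l'\Big)^T\le e^{T^2\delta^4/q}\le1.01.$$
So, given $T$ samples from each column of a block, the two orders are within total variation $0.1$. Every test of the order errs with probability at least $0.45$.

One such test runs the algorithm, simulates the other blocks, and declares the column with the larger output weight to be $U$. It guesses if the block receives more than $T$ queries. Averaged over blocks, this happens with probability at most $N/(BT)\le0.1$. Hence the expected fraction of blocks in which $P_\varsigma$ gets at least half of the block's weight is at least $1/3$.

Suppose that such a block has total weight $s$, of which $w\ge s/2$ is on $P_\varsigma$. Its contribution to $\|A\hat x-b\|_1$ is
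$$\max\{|s-1/B|,\,w\delta\}\ge\delta/(4B).$$
Thus $\mathbb E\|A\hat x-b\|_1\ge\delta/12$. Pinsker's inequality gives $\mathbb EF(\hat x)\ge\delta^2/288$. ∎

### C.3 Proof of Theorem 4.1(c)

Assume $\chi^2>0$. We index rows by $0,\dots,m$, which changes only the constants. Let $d=\lceil\log_2(100m)\rceil$, $0<\zeta\le\zeta_0=10^{-7}$ and $M=d^2/\zeta$.

**Step 1: two laws with equal moments.** Markov's polynomial inequality states that $\|q'\|_I\le2d^2\|q\|_I/|I|$ for a polynomial of degree at most $d$, in the supremum norm on an interval $I$. For $I=[-1/2,M]$ it gives $\|q'\|_I\le2\zeta\|q\|_I$, and hence $\|q\|_I\le2\|q\|_{[1,M]}$. Therefore
$$\tfrac14|q(1/2)-q(-1/2)|\le\zeta\|q\|_{[1,M]}.$$
By the Hahn–Banach and Riesz theorems, the functional $\frac14(q(1/2)-q(-1/2))$ is integration against a signed measure $\tau$ on $[1,M]$ with $\|\tau\|\le\zeta$.

Let $\alpha(dt)=\tau(dt)/t$. Writing $p(t)=p(0)+tq(t)$, we obtain, for all $p$ of degree at most $d$,
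$$\tfrac12\big(p(1/2)+p(-1/2)\big)-p(0)=\int\big(p(t)-p(0)\big)\,\alpha(dt).$$
Consequently, the first $d$ moments of the following two laws agree:
$$X\sim\frac{(1+\|\alpha_-\|)\delta_0+\alpha_+}{1+\|\alpha\|},\qquad Y\sim\frac{\frac12(\delta_{1/2}+\delta_{-1/2})+\|\alpha_+\|\delta_0+\alpha_-}{1+\|\alpha\|}.$$
Here $X\ge0$. Each of $\mathbb EX$, $\mathbb P(X\ne0)$, $\mathbb P(|Y|\ne1/2)$ and $\mathbb E[Y\mathbf 1\{Y\ge1\}]$ is at most $\zeta$.

Draw $m$ independent copies of each variable, and denote averages by a bar. Let $\mathcal E$ be the event that

- $\bar X\le100\zeta$ and $|\bar Y|\le10^{-4}$;
- at least half of the indices satisfy $X_i=0$ and $|Y_i|=1/2$.

Markov's and Chebyshev's inequalities give $\mathbb P(\mathcal E)\ge0.9$ once $m_0$ is large enough.

**Step 2: the instance.** Let $\beta=c_1\sqrt{m\chi^2/N}/d\le1$, where $c_1^2=\zeta_0/800$. Choose
$$(s,\zeta)=\begin{cases}(2\beta/\chi^2,\ \zeta_0)&\text{if }\chi^2\ge2\beta,\\(1,\ \zeta_0\chi^2/(2\beta))&\text{otherwise.}\end{cases}$$
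Take $b\propto(1,\beta/m,\dots,\beta/m)$. The two columns, in random order, are the normalizations of
$$\big(1,\ (s\beta(1+X_i)/m)_{i\le m}\big)\qquad\text{and}\qquad\big(1,\ (s\beta(1+Y_i)/m)_{i\le m}\big).\tag{13}$$
Every mixture $Ax$ is the normalization of such a vector built from $U=(1-w)X+wY$, for some $w\in[0,1]$. Its normalizer is $Z=1+s\beta(1+\bar U)$, which lies in $[1,1+2\beta]$ on $\mathcal E$.

**Step 3: the residual.** On $\mathcal E$, every mixture has Pearson residual
$$\sum_i\frac{b_i^2}{(Ax)_i}-1\le\frac Z{(1+\beta)^2}\Big(1+\frac{2\beta}s\Big)-1\le\frac{2\beta}s.$$
In the first case this equals $\chi^2$.

In the second case $s=1$, and all ratios $b_i/(Ax)_i$ are at most $4$. Since $r\log r-r+1\ge(r-1)^2/8$ on $[0,4]$, we have $\chi_*^2\le8F^*$. Evaluating $F$ at the $X$-column gives $F^*\le\beta\bar X$. Hence $\chi_*^2\le800\beta\zeta\le\chi^2$.

Thus every instance in $\mathcal E$ is admissible.

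**Step 4: the gap.** Up to a constant independent of $w$,
$$F(x)=-\frac\beta{1+\beta}\,\overline{\log(1+U)}+\log Z.$$
On $\mathcal E$, the last term varies with $w$ by at most $2\cdot10^{-4}\beta$. The first term is nonpositive at $w=0$.

If $x$ puts weight at least $1/2$ on the $Y$-column, then $w\ge1/3$, because the two column normalizers differ by less than a factor of two. So $|U_i|\ge1/6$ for at least half of the indices. The function $t-\log(1+t)$ is nonnegative, and is at least $1/80$ when $|t|\ge1/6$. Hence
$$F(x)-F^*\ge\frac\beta2\Big(\frac1{160}-10^{-4}\Big)-2\cdot10^{-4}\beta\ge\frac\beta{400}.\tag{14}$$

**Step 5: indistinguishability.** Give an observer independent Poisson counts whose means are $100N$ times the entries of (13). In both cases $s/\zeta=2\beta/(\zeta_0\chi^2)$. Outside row $0$, the means are therefore at most
$$200Ns\beta M/m=400c_1^2/\zeta_0=1/2.$$
Expand the Poisson probabilities as power series in the mean. Terms of degree at most $d$ have the same expectation under $X$ and $Y$. The two laws of a single count are therefore within total variation $\sum_{l>d}1/l!\le2^{-d}$. Under the unconditioned prior, the counts are independent given the order. Hence the two orders are within total variation $2m2^{-d}\le0.02$, and every test errs with probability at least $0.49$.

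By Chebyshev's inequality for row $0$, with probability at least $0.97$ both columns yield at least $N$ events. In random order, these events are independent samples from the normalized columns. They suffice to simulate $N$ event queries. They also simulate $N$ calls to the matrix oracle that returns one sampled basis vector per column, with duplicate columns sharing their sample.

Consider the test that runs the algorithm and declares the heavier column to be the $X$-column. Its error bound shows that the algorithm puts weight at least $1/2$ on the $Y$-column with probability at least $0.45$. This event and $\mathcal E$ hold together with probability at least $0.35$. By (14), some admissible instance has expected gap at least
$$0.35\,\beta/400\ge c\sqrt{m\chi^2/N}/\log m.\qquad∎$$
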